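# A Sharp Decrease Guarantee for the Cauchy Point in Second-Order Conic-Constrained Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Cauchy point, the first local minimizer of the objective along the projected-gradient path. For a convex objective with an $L$-Lipschitz gradient, this point may occur at a step far below $1/L$. We prove that on products of second-order cones, and on all symmetric cones, it nevertheless achieves the entire decrease that the quadratic upper model guarantees for the step $1/L$. If the objective is also $\mu$-strongly convex, the optimality gap is multiplied by at most $(1-\mu/L)^2$.

We then examine other feasible regions, for strictly convex quadratics with condition number at most a fixed $\kappa>1$. In dimension at least three, no one-step factor below one holds on wider circular cones or on $p$-order cones with $p\ne2$. On a full-dimensional polyhedron of dimension at least two, the worst-case factor is exactly $((\kappa-1)/(\kappa+1))^2$ if no dihedral angle is obtuse, and it is one otherwise. This classical factor can fail once a second-order cone is present.

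**Keywords: Cauchy Point, Conically Constrained Quadratic Program, Projected Gradient Method.**

**AMS-MSC2020: 90C20, 90C25, 90C52**

## 1 Introduction

Two-phase methods for bound-constrained quadratic programming use a projected search to select an active set and then minimize over the free variables [10]. The reference point for such a search is the Cauchy point, where the objective first stops decreasing along the projected-gradient path. With bounds, the path is piecewise linear and the Cauchy point is known to give sufficient decrease [3].

Goldberg and Leyffer [7] extended this scheme to second-order cones. For $w\in\mathbb R^n$, write $\bar w=(w_1,\dots,w_{n-1})$ and let $\mathcal Q_n=\{w:\|\bar w\|\le w_n\}$, with $\mathcal Q_1=\mathbb R_+$. Their problem is

$$\min\ q(z)\equiv g^Tz+\tfrac12z^TGz\quad\text{subject to}\quad z\in\mathcal Q\equiv\mathcal Q_{n_1}\times\dots\times\mathcal Q_{n_m},\tag{1}$$

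where $G$ is positive semidefinite. The path now has curved segments, on which their algorithm replaces the Cauchy point by the backtracking rule of Bertsekas [1]. We ask whether the point being replaced is itself a good one: *how much decrease does the exact Cauchy point give on a cone?*

More generally, let $C\subseteq\mathbb R^N$ be nonempty, closed and convex, and let $f$ be continuously differentiable on $\mathbb R^N$. For $z\in C$ and $d=-\nabla f(z)$, define

$$z(t)=P_C(z+td),\qquad \phi(t)=f(z(t)),$$

where $P_C$ is the Euclidean projection. The *Cauchy step* is the least positive local minimizer $t$ of $\phi$, when there is one, and $z(t)$ is the *Cauchy point*. We compare its decrease with

$$M(\tau)=\max_{x\in C}\Big\{d^T(x-z)-\frac{\|x-z\|^2}{2\tau}\Big\}.\tag{2}$$

The maximum is attained at $z(\tau)$. If $\nabla f$ is $L$-Lipschitz, then the step $1/L$ decreases $f$ by at least $M(1/L)$.

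**Stopping Too Early.** A first local minimizer need not inherit this guarantee.

**Example 1.** *Let $C=\{w\in\mathbb R^3:\|\bar w\|\le2w_3\}$, and for small $\epsilon>0$ let*

$$z=\epsilon(2,0,1),\qquad d=(-1,0,-1),\qquad f(x)=\tfrac12\|x-z-d\|^2.$$

*The path descends to the apex, rests there for $5\epsilon/3\le t\le3\epsilon$, and reaches the optimal solution at $t=1$. The Cauchy point is the apex. It decreases $f$ by less than $3\epsilon$, while the optimality gap at $z$ tends to $1/10$ as $\epsilon\to0$.*

**Summary of Results.** Theorem 1 shows that this behavior is impossible on $\mathcal Q$, and on any symmetric cone. For convex $f$ with an $L$-Lipschitz gradient, the Cauchy point $y$ satisfies

$$f(z)-f(y)\ge M(1/L).$$

The constant one is best possible and does not depend on the number or sizes of the cones. The reason is that $t\mapsto d^Tz(t)$ is concave on these cones, so a path that has slowed down cannot regain speed.

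Theorem 2 shows how strongly the conclusion depends on the feasible region. Table 1 collects the contraction factors.

Table 1: Worst-case ratio of optimality gaps after and before one Cauchy step, for strictly convex quadratics with condition number at most $\kappa>1$. Here $\rho=(\kappa-1)/(\kappa+1)$. Polyhedra are full-dimensional with $N\ge2$, and circular and $p$-order cones have $n\ge3$.

| Feasible region | Factor |
|---|---|
| Polyhedron with no obtuse dihedral angle (e.g., bounds) | $\rho^2$ |
| $\mathcal Q$, or any symmetric cone | at most $(1-1/\kappa)^2$ |
| $\mathcal Q_1\times\mathcal Q_3$ | greater than $\rho^2$ |
| Circular cone wider than $\mathcal Q_n$ | $1$ |
| $p$-order cone, $p\ne2$ | $1$ |
| Polyhedron with an obtuse dihedral angle | $1$ |

**Earlier Work on Exact Searches.** McCormick and Tapia [9] and Phelps [13] studied stationarity of limit points under exact steplength rules. To our knowledge, their results for local searches are qualitative and concern special regions, such as orthants and sets with smooth boundary. Conn, Gould and Toint [3] give a decrease estimate for bounds. Taylor, Hendrickx and Glineur [15] proved, over general convex sets, that the exact worst-case factor is $(1-1/\kappa)^2$ for the step $1/L$ and $\rho^2$ for the *global* minimizer of $\phi$. Example 1 shows that these results do not pass automatically to the first local minimizer.

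For Hermitian semidefinite cones, the concavity we need follows from a trace inequality of Heinävaara [8, Theorem 1.0.5], and our appendix adapts his argument to Jordan algebras. A different scalar monotonicity property of conic projections was recently characterized by Németh [11].

**Outline.** Section 2 establishes the concavity property. Section 3 derives the decrease guarantee, convergence, and active-set identification. Section 4 proves the remaining entries of Table 1, and Section 5 concludes.

## 2 The Projected-Gradient Path on Cones

In this section $z\in C$ and $d\in\mathbb R^N$ are arbitrary. Define

$$s(t)=z(t)-z,\qquad \nu(t)=td-s(t),\qquad \psi(t)=d^Ts(t).$$

The vector $\nu(t)$ belongs to the normal cone $\mathcal N_C(z(t))$; that is,

$$\nu(t)^T(x-z(t))\le0\qquad\text{for all }x\in C.\tag{3}$$

### 2.1 Velocities along the Path

A *velocity* at $t$ is any limit point of $(z(t+\epsilon)-z(t))/\epsilon$ as $\epsilon\downarrow0$. Velocities exist because $P_C$ is nonexpansive. The following lemma collects elementary consequences of (3).

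**Lemma 1.** *Let $t>0$, and let $v$ be a velocity at $t$.*

*(i) $\psi(t)\ge\|s(t)\|^2/t$, and the derivative of $tM(t)$ is $\psi(t)$.*

*(ii) $s(t)^Tv=t\,d^Tv$ and $\|v\|^2\le d^Tv$.*

*(iii) If $z(t)\pm a\in C$, then $a^Tv=a^Td$.*

*Proof.* (i) The inequality is (3) with $x=z$. By (2), $tM(t)$ is a maximum of affine functions of $t$. It has the continuous subgradient $\psi(t)$, which is therefore its derivative.

(ii) Let $u=z(t+\epsilon)-z(t)$. By (3),

$$\nu(t)^Tu\le0\le\nu(t+\epsilon)^Tu.$$

Dividing by $\epsilon$ and passing to the limit gives $\nu(t)^Tv=0$, which is the first claim. Subtracting the outer terms gives $(\epsilon d-u)^Tu\ge0$, which yields the second.

(iii) By (3), $\nu(t)^Ta=0$. Applying (3) at $t+\epsilon$ to $x=z(t)\pm a$ then gives $|(\epsilon d-u)^Ta|\le\nu(t+\epsilon)^Tu$. Divide by $\epsilon$ and use $\nu(t)^Tv=0$. $\square$

### 2.2 Decelerating Feasible Regions

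We call $C$ *decelerating* if $\psi$ is concave on $[0,\infty)$ for every $z\in C$ and every $d$. A product of decelerating sets is decelerating, since $\psi$ is a sum over the factors.

For a closed convex cone $K$, the function $F(w)=\frac12\|P_K(w)\|^2$ has gradient $P_K(w)$. Hence

$$\Psi(t)\equiv F(z+td)\qquad\text{satisfies}\qquad\Psi'(t)=\psi(t)+d^Tz.\tag{4}$$

For $0<\alpha<\pi/2$, the circular cone with half-angle $\alpha$ is $\mathcal K_\alpha=\{w\in\mathbb R^n:\|\bar w\|\le w_n\tan\alpha\}$. Thus $\mathcal K_{\pi/4}=\mathcal Q_n$.

**Lemma 2.** *If $\alpha\le\pi/4$, then $\mathcal K_\alpha$ is decelerating. In particular, $\mathcal Q$ is decelerating.*

*Proof.* Write $K=\mathcal K_\alpha$ and $w=z+td$. The polar cone is $K^\circ=\{w:\|\bar w\|\le-w_n\cot\alpha\}$, and it contains $-K$.

The steps with $w\in K$ form an initial interval, in whose interior $\psi'=\|d\|^2$. If $w\in K^\circ$ for some $t>0$, then $td=w-z\in K^\circ$. So $w$ remains in $K^\circ$, and $\psi'=0$ from then on. Also, $0\le\psi'\le\|d\|^2$ wherever the derivative exists, because $P_K$ is monotone and nonexpansive. By (4), it suffices to prove $\Psi'''\le0$ on the intermediate interval, where $w\notin K\cup K^\circ$.

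On that interval $r=\|\bar w\|>0$, $|w_n|<r\cot\alpha$, and

$$\Psi=\tfrac12(r\sin\alpha+w_n\cos\alpha)^2.$$

Both $r^2$ and $w_n^2$ are quadratic in $t$, so $\Psi'''=\sin\alpha\cos\alpha\,(w_nr)'''$. Let $A=\|\bar z\|^2\|\bar d\|^2-(\bar z^T\bar d)^2\ge0$. Then $r''=A/r^3$ and $r'''=-3A\bar w^T\bar d/r^5$. Substituting $d=(w-z)/t$ gives

$$(w_nr)'''=\frac{3A}{r^5}\big(d_nr^2-w_n\bar w^T\bar d\big)=-\frac{3A}{tr^5}\big(z_nr^2-w_n\bar w^T\bar z\big).$$

This is nonpositive, since $|w_n\bar w^T\bar z|\le(r\cot\alpha)\,r\,(z_n\tan\alpha)=z_nr^2$. $\square$

The same property holds for semidefinite cones and the other self-dual homogeneous cones. The proof is in Appendix A.

**Lemma 3.** *Every symmetric cone is decelerating.*

## 3 The Decrease at the Cauchy Point

From now on $d=-\nabla f(z)$. Since $\phi$ need not have a local minimizer, we allow the search to be capped at a fixed $\bar t\in(0,\infty]$. A finite step $t\in(0,\bar t\,]$ is called *exact* if $\phi(t)=\min_{[0,t]}\phi$ and either $t=\bar t$ or

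$$\limsup_{\epsilon\downarrow0}\frac{\phi(t+\epsilon)-\phi(t)}{\epsilon}\ge0.\tag{5}$$

The ratio $\|s(t)\|/t$ is nonincreasing [2, Lemma 2.2], so Lemma 1(i) gives $\psi(t)\ge\|s(t)\|\,\|s(1)\|$ for $t\le1$. Since $\phi(t)-\phi(0)=-\psi(t)+o(\|s(t)\|)$, it follows that

$$\phi(t)<\phi(0)\quad\text{for all small }t>0,\text{ unless }z\text{ is stationary}.\tag{6}$$

The Cauchy step, truncated at $\bar t$, is therefore exact. So is every positive minimizer of $\phi$ over $[0,\bar t\,]$. In particular, exact steps exist whenever $\bar t$ is finite.

The next lemma bounds the progress that is lost by stopping at a point satisfying (5).

**Lemma 4.** *Suppose that $C$ is decelerating and that $t>0$ satisfies (5). Let $y=z(t)$, $s=y-z$, and $\delta=\nabla f(y)-\nabla f(z)$, and let $h$ be the right derivative of $\psi$ at $t$. Then $h\le\|\delta\|^2$, and*

$$M(\tau)\le d^Ts-\frac{\|s\|^2}{2\tau}+\frac{\|s-\tau\delta\|^2}{2\tau}\qquad\text{for all }\tau\ge t.\tag{7}$$

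*Proof.* By (5), some velocity $v$ satisfies $\nabla f(y)^Tv\ge0$. Since $d^Tv=h$ and $\nabla f(y)=\delta-d$, this says $\delta^Tv\ge h$. Lemma 1(ii) gives $s^Tv=th$ and $\|v\|\le\sqrt h$. Hence $h\le\|\delta\|^2$, and

$$(\tau-t)h\le(\tau\delta-s)^Tv\le\|s-\tau\delta\|\sqrt h.$$

Thus $(\tau-t)^2h\le\|s-\tau\delta\|^2$. By Lemma 1(i) and the concavity of $\psi$,

$$\tau M(\tau)=tM(t)+\int_t^\tau\psi\ \le\ tM(t)+(\tau-t)d^Ts+\tfrac12(\tau-t)^2h.$$

Substituting $tM(t)=t\,d^Ts-\frac12\|s\|^2$ proves (7). $\square$

We now state the main result. The optimal value of $f$ over $C$ is denoted by $f^*$.

**Theorem 1.** *Let $C$ be decelerating, for example $\mathcal Q$ or any symmetric cone. Let $L>0$ and $\mu<L$, and suppose that $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex on $\mathbb R^N$. Let $\bar t\ge1/L$, let $t$ be an exact step, and let $y=z(t)$.*

*(i) If $\mu\ge0$, then $f(z)-f(y)\ge M(1/L)$. If $\mu<0$, then $f(z)-f(y)\ge\frac{L}{L-\mu}M(1/L)$.*

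*(ii) If $\mu>0$, then $f(y)-f^*\le(1-\mu/L)^2\,(f(z)-f^*)$.*

*Proof.* If $t>1/L$, then $f(y)\le\phi(1/L)$. It therefore suffices to treat two cases: $t=1/L$, and $t<1/L$ with (5).

Define $s$ and $\delta$ as in Lemma 4, and put

$$\Delta=f(z)-f(y),\qquad\Lambda=L-\mu,\qquad\eta=1/t-L\ge0,\qquad\omega=Ls-\delta.$$

The function $\frac L2\|\cdot\|^2-f$ is convex with a $\Lambda$-Lipschitz gradient. The standard inequalities for such functions [12, Theorem 2.1.5] give

$$\Delta\ge B+\frac{\|\omega\|^2}{2\Lambda},\qquad\Big\|\omega-\frac\Lambda2s\Big\|\le\frac\Lambda2\|s\|,\tag{8}$$

where $B=d^Ts-\frac L2\|s\|^2$. In particular, $\|\omega\|\le\Lambda\|s\|$. By Lemma 1(i),

$$B\ge\big(\tfrac L2+\eta\big)\|s\|^2\ge0.\tag{9}$$

(i) If $t=1/L$, then $M(1/L)=B$. Otherwise (7) gives $M(1/L)\le B+\|\omega\|^2/(2L)$. In both cases, (8) and (9) yield $\Delta\ge\min\{1,L/\Lambda\}\,M(1/L)$.

(ii) Let $y+u$ be the optimal solution, and put $\Gamma=f(y)-f^*$ and $\gamma=\sqrt{2\mu\Gamma}$. By strong convexity,

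$$\Gamma\le(d-\delta)^Tu-\tfrac\mu2\|u\|^2.\tag{10}$$

We claim that

$$\gamma\le\|\omega\|+\eta\|s\|\qquad\text{and}\qquad\gamma\le\Lambda\|s\|.\tag{11}$$

By (3), $d^Tu\le s^Tu/t$. So (10) gives $\Gamma\le\|s/t-\delta\|^2/(2\mu)$. As $s/t-\delta=\omega+\eta s$, the first bound follows. When $t=1/L$, it implies the second.

When $t<1/L$, let $\tau=2/(L+\mu)$ and $r=s/\tau-\delta=\omega-\frac\Lambda2s$. The point $y+\frac{\tau\mu}2u$ is feasible. Using it in (2) and applying (7), we obtain

$$(d-s/\tau)^Tu\le\frac\mu4\|u\|^2+\frac{\|r\|^2}{\mu}.$$

Together with (10) and (8), this gives

$$\Gamma\le\frac{\|r\|^2}\mu+r^Tu-\frac\mu4\|u\|^2\le\frac{2\|r\|^2}{\mu}\le\frac{\Lambda^2\|s\|^2}{2\mu},$$

which completes the proof of (11).

It follows from (11) that

$$\gamma^2-\|\omega\|^2=(\gamma-\|\omega\|)(\gamma+\|\omega\|)\le2\Lambda\eta\|s\|^2.$$

Hence, by (8), (9) and (11),

$$2\Delta\ge L\|s\|^2+2\eta\|s\|^2+\frac{\|\omega\|^2}\Lambda\ge\frac{L\gamma^2}{\Lambda^2}+\frac{\gamma^2}\Lambda.$$

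Since $\mu(L+\Lambda)=L^2-\Lambda^2$, this is equivalent to $L^2\Gamma\le\Lambda^2(\Gamma+\Delta)$, which is (ii). $\square$

For convex $f$, the constant in (i) cannot be increased: if $f(x)=\frac L2\|x-c\|^2$, then $M(1/L)=f(z)-f^*$. Note also that for $t<1/L$ the proof uses only (5). Any such step with a nonnegative directional derivative has the same guarantees, whether or not it is a local minimizer.

Proposition 1 gives the consequences for the iteration. Following [7], let $z[\ell]$ be the $\ell$th block of $z\in\mathcal Q$. Let $\mathcal A_0(z)$ index the zero blocks, and let $\mathcal A_+(z)$ index the nonzero blocks on the boundary of their cones.

**Proposition 1.** *Let $C$ be decelerating, let $f$ be continuously differentiable, and let $\{z^{(k)}\}$ be generated by exact steps with a fixed cap $\bar t$.*

*(i) Every limit point is stationary.*

*(ii) Suppose that $f$ is convex with an $L$-Lipschitz gradient, that $\bar t\ge1/L$, and that $\{x\in C:f(x)\le f(z^{(0)})\}$ has finite diameter $D$. Then $f(z^{(k)})-f^*\le2LD^2/(k+3)$ for $k\ge1$.*

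*(iii) Suppose that $C=\mathcal Q$, that $z^{(k)}\to z^*$, and that strict complementarity holds, that is, $z^*+\nabla f(z^*)\in\operatorname{int}\mathcal Q$. Then $\mathcal A_0(z^{(k)})=\mathcal A_0(z^*)$ and $\mathcal A_+(z^{(k)})=\mathcal A_+(z^*)$ for all large $k$.*

*Proof.* A subscript $k$ marks the quantities of iteration $k$.

(i) Let $z^{(k)}\to z^*$ along a subsequence. The objective values of the whole sequence then decrease to $f(z^*)$. Passing to a further subsequence, we may assume that either $t_k\to0$ or $t_k\ge t_*>0$.

In the first case, (5) eventually holds and $s_k,\delta_k\to0$. Then (7) gives $M_k(1)\to0$. Since $M_k(1)\ge\frac12\|s_k(1)\|^2$, the point $z^*$ is stationary.

In the second case, $f(z^*)\le f(z^{(k+1)})\le\phi_k(\tau)$ for every $\tau\le t_*$. Passing to the limit and using (6) shows again that $z^*$ is stationary.

(ii) Let $e_k=f(z^{(k)})-f^*$. Evaluate (2) on the segment from $z^{(k)}$ to an optimal solution. Theorem 1(i) then gives

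$$e_{k+1}\le(1-\theta)e_k+\tfrac12\theta^2LD^2\qquad\text{for }0\le\theta\le1.$$

The claim follows by induction, with $\theta=1$ for $k=0$ and $\theta=2/(k+3)$ afterward.

(iii) We first show that $h_k\to0$. If (5) holds, then $h_k\le\|\delta_k\|^2$. If $t_k=\bar t$, then concavity gives $h_k\le\psi_k(\bar t)/\bar t$. Both bounds tend to zero, the second because $z^*$ is stationary.

Let $y=z^{(k+1)}$ and $g^*=\nabla f(z^*)$. By Lemma 1(ii) and (iii),

$$|d_k^Ta|\le\sqrt{h_k}\,\|a\|\qquad\text{whenever }y\pm a\in\mathcal Q.\tag{12}$$

Fix a block $\ell$, and let $k$ be large. There are three cases.

- If $z^*[\ell]$ is interior, then so is $y[\ell]$.
- If $\ell\in\mathcal A_+(z^*)$, then $y[\ell]\ne0$ and $g^*[\ell]\ne0$. If $y[\ell]$ were interior, (12) would give $\|d_k[\ell]\|\le\sqrt{h_k}$, which is false for large $k$. Hence $\ell\in\mathcal A_+(y)$.
- If $\ell\in\mathcal A_0(z^*)$, then $g^*[\ell]$ is interior. So $-d_k[\ell]^Ty[\ell]\ge c\|y[\ell]\|$ for a fixed $c>0$. Apply (12) with $a[\ell]=y[\ell]$ and all other blocks zero to obtain $y[\ell]=0$. $\square$

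## 4 Worst-Case Contraction Factors

Fix $\kappa>1$, and let $\rho=(\kappa-1)/(\kappa+1)$. Define

$$R(C)=\sup\frac{q(y)-q^*}{q(z)-q^*}.$$

The supremum is over all strictly convex quadratics $q$ whose Hessian has condition number at most $\kappa$, and all nonoptimal $z\in C$ that have a Cauchy point $y$. For $1\le p\le\infty$, the $p$-order cone is $\{w\in\mathbb R^n:\|\bar w\|_p\le w_n\}$.

For the sets below, $\phi$ is semialgebraic or, for irrational $p$, definable in an o-minimal structure. It is therefore piecewise strictly monotone or constant [5]. Consequently, if $z$ is nonoptimal, and $\phi$ is constant near some $t>0$ or has a positive right derivative there, then the Cauchy step exists and is at most $t$.

**Theorem 2.**

*(i) Let $C\subseteq\mathbb R^N$, $N\ge2$, be a polyhedron with nonempty interior. Then $R(C)=\rho^2$ if $C$ has no obtuse dihedral angle, and $R(C)=1$ otherwise.*

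*(ii) Let $C\subset\mathbb R^n$, $n\ge3$, be a circular cone $\mathcal K_\alpha$ or a $p$-order cone. Then $R(C)\le(1-1/\kappa)^2$ if $\alpha\le\pi/4$ or $p=2$, respectively, and $R(C)=1$ otherwise.*

*(iii) $\rho^2<R(\mathcal Q_1\times\mathcal Q_3)\le(1-1/\kappa)^2$.*

The upper bounds in (ii) and (iii) follow from Lemma 2 and Theorem 1 with $\bar t=\infty$. The next three subsections prove the remaining claims.

### 4.1 Polyhedra without Obtuse Angles

Let $C=\{x:a_i^Tx\le b_i\}$ be an irredundant description, and suppose that no dihedral angle is obtuse. This means that $a_i^Ta_j\le0$ for adjacent facets.

We recall the classical argument that the inequality then holds for all $i\ne j$. The projection of $x\in C$ onto the hyperplane of facet $i$ is $x+\sigma a_i$ with $\sigma\ge0$. It satisfies the constraints of the adjacent facets, so it lies in facet $i$. Now choose $x$ on facet $j$ but not on facet $i$. Then $\sigma>0$, and feasibility of the projection forces $a_i^Ta_j\le0$.

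The normals that are active at a point $x\in C$ are linearly independent. Indeed, write a linear dependence as $u=\sum_Jc_ia_i=\sum_{J'}c_ja_j$, with disjoint index sets and positive coefficients. The inner product of the two sums gives $\|u\|^2\le0$. On the other hand, every active normal has a positive inner product with $x-x^0$ for $x^0\in\operatorname{int}C$. So both index sets are empty.

Scale $q$ so that the eigenvalues of its Hessian $G$ lie in $[1-\rho,1+\rho]$. Let $t$ be the smaller of $1$ and the Cauchy step, so that $q(y)\le q(z(t))$. The path is piecewise affine, and on some interval $(t,t+\epsilon)$ it has a fixed set of active constraints $Ax\le b$, possibly empty. On this interval,

$$z(\tau)=z+\tau d-A^T\lambda(\tau),\qquad\lambda(\tau)=(AA^T)^{-1}(Az-b+\tau Ad)\ge0.$$

The matrix $AA^T$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Extend $\lambda$ by the displayed formula to all $\tau>0$. Since $Az-b\le0$, the vector $\lambda(\tau)/\tau$ is nondecreasing, and hence $\lambda(1)\ge0$. This monotonicity is familiar from Cottle's work on parametric complementarity problems [4].

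Let $v$ be the velocity at $t$, and define

$$\hat y=z(t)+(1-t)v=z+d-A^T\lambda(1),\qquad\tilde q(x)=q(x)+\lambda(1)^T(Ax-b).$$

Either $t=1$ or $\nabla q(z(t))^Tv\ge0$, so convexity gives $q(z(t))\le q(\hat y)$. Moreover, $A\hat y=b$ and $\hat y=z-\nabla\tilde q(z)$. Since $\|I-G\|\le\rho$ and $\tilde q\le q$ on $C$,

$$q(y)\le\tilde q(\hat y)\le\rho^2\tilde q(z)+(1-\rho^2)\min_{\mathbb R^N}\tilde q\le\rho^2q(z)+(1-\rho^2)q^*.$$

Thus $R(C)\le\rho^2$. Equality is attained by the classical steepest-descent example: take $z$ interior, and let $d$ be a small multiple of the sum of unit eigenvectors for the eigenvalues $1-\rho$ and $1+\rho$.

### 4.2 Regions with Factor One

Suppose that, as $\epsilon\downarrow0$, feasible points $z_\epsilon$ tend to $y$ and directions $d_\epsilon$ tend to $d\notin\mathcal N_C(y)$. Let

$$q_\epsilon(x)=-d_\epsilon^T(x-z_\epsilon)+\tfrac12(x-z_\epsilon)^TG(x-z_\epsilon),\tag{13}$$

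where $G$ is a fixed positive definite matrix with condition number at most $\kappa$. The optimality gap at $z_\epsilon$ is then bounded away from zero. If the Cauchy step is at most $\epsilon$, the decrease is $O(\epsilon)$, and so $R(C)=1$. We give two constructions of this kind.

**An Obtuse Pair of Directions.** Suppose that $a$ and $a'$ are feasible directions at $y\in C$ with $a^Ta'<0$ and $a\in\operatorname{span}\mathcal N_C(y)$. Choose $\nu$ in the relative interior of $\mathcal N_C(y)$, so small that $d=\nu-a$ satisfies $d^Ta'>0$. Then $d\notin\mathcal N_C(y)$. Take $z_\epsilon=y+\epsilon a$, $d_\epsilon=d$ and $G=I$. For $\sigma$ near one, the point

$$z_\epsilon+\epsilon\sigma d=y+\epsilon\big(\sigma\nu+(1-\sigma)a\big)$$

projects onto $y$. Hence $\phi$ is constant near $\epsilon$, and $R(C)=1$.

For a polyhedron with an obtuse dihedral angle, take $y$ in the relative interior of the corresponding ridge. Let $a$ and $a'$ be orthogonal to the ridge and point into the two facets. This completes the proof of (i). It also settles the $1$-order cone, two of whose facet normals $(\pm1,\dots,\pm1,-1)$ have inner product $n-2>0$.

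For a pointed cone, take $y=0$, where the normal cone has nonempty interior. If $\alpha>\pi/4$, two opposite generators of $\mathcal K_\alpha$ form an obtuse pair. If $p>2$, so do $(1,1,0,\dots,0,2^{1/p})$ and $(-1,-1,0,\dots,0,2^{1/p})$.

The failure cannot in general be repaired by skipping intervals on which $\phi$ is constant. Append a variable $\xi\ge0$, initially zero, and add $\frac12\xi^2-\epsilon^2\xi-c\,\xi\,a^T(x-z_\epsilon)$ to the objective, with $c>0$ small. Near $t=\epsilon$ we then have $\phi'(t)=\epsilon^2(\epsilon^2t-\epsilon^2+c\epsilon\|a\|^2)$, which is positive for small $\epsilon$.

**The $p$-Order Cone with $1<p<2$.** Let $y=e_1+e_n$ and $\nu=e_1-e_n$, so that $\mathcal N_C(y)=\mathbb R_+\nu$. For a small fixed $c>0$, take

$$z_\epsilon=y+\epsilon(e_2-\nu)-\epsilon^3y,\qquad d_\epsilon=2\nu-e_2+\epsilon^2y,\qquad G=I-c(e_2y^T+ye_2^T).$$

For small $\epsilon$, the point $z_\epsilon$ lies in the $1$-order cone and hence in $C$. Also $z_\epsilon+\epsilon d_\epsilon=y+\epsilon\nu$, so $z(\epsilon)=y$.

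Fix $\epsilon$, and let $x=z(\epsilon+\sigma)$ with $\sigma\downarrow0$. Testing (3) at $\epsilon+\sigma$ against $y$ gives

$$0\le\epsilon(x_n-x_1)\le\sigma d_\epsilon^T(x-y)=O(\sigma^2).$$

For $1<j<n$ it follows that $|x_j|^p\le x_n^p-x_1^p=O(\sigma^2)$, and so $x_j=o(\sigma)$. Every velocity at $\epsilon$ is therefore a multiple of $y$. By Lemma 1(iii) with $a=y$, it equals $\epsilon^2y$. The right derivative of $\phi$ at $\epsilon$ is thus

$$\epsilon^2y^T\big(G(y-z_\epsilon)-d_\epsilon\big)=2\epsilon^3(c-\epsilon+\epsilon^2),$$

which is positive for $\epsilon<c$. Hence $R(C)=1$, and (ii) is proved.

### 4.3 A Second-Order Cone That Violates the Classical Factor

We prove the strict inequality in (iii) with a path that turns sharply just before reaching the apex. Write the variables as $(\xi,x)\in\mathcal Q_1\times\mathcal Q_3$, and consider the unit generators

$$u=\tfrac1{\sqrt2}(1,0,1),\qquad a=\tfrac1{\sqrt2}(-1,0,1),\qquad r_\pm=\tfrac1{\sqrt2}(0,\pm1,1).$$

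Let $L=1+\rho$, $\sigma=1/10$, $\beta=2\rho\sigma^2$ and $t_0=1-\beta$. Then $t_0>0.98$ and $0<Lt_0-1<\rho$. Let $G$ be the matrix of the quadratic form

$$\xi^2-2\rho\,\xi\,u^Tx+(u^Tx)^2+L(a^Tx)^2+x_2^2.$$

Its extreme eigenvalues are $1\pm\rho$, so its condition number is $\kappa$. Define $q_\epsilon$ by (13), with

$$z_\epsilon=z=(0,\ \sigma t_0a),\qquad d_\epsilon=\Big(1,\ -\sigma a+\frac{\epsilon^2r_+-\epsilon r_-}{t_0}\Big).$$

First let $\epsilon=0$. On $[0,t_0]$ the path is straight, and

$$\phi_0(t)=-(1+\sigma^2)t+\tfrac12(1+L\sigma^2)t^2.$$

This function is decreasing there, because its derivative at $t_0$ is $-\beta+\sigma^2(Lt_0-1)<0$. The unconstrained minimizer

$$z+G^{-1}d_0=\Big(\frac1{1-\rho^2},\ \frac{\rho}{1-\rho^2}\,u+\sigma\big(t_0-\tfrac1L\big)a\Big)$$

is feasible, so $q_0^*=-\frac1{2(1-\rho^2)}-\frac{\sigma^2}{2L}$. Since $q_0(z)=0$,

$$\phi_0(t_0)-q_0^*-\rho^2\big(q_0(z)-q_0^*\big)=\frac{\beta^2}2+\frac{\sigma^2}2(L\beta^2-2\rho\beta)=\frac{L\sigma^2\beta^2}2>0.\tag{14}$$

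Now let $\epsilon>0$. The conic block of $z+t_0d_\epsilon$ is $\epsilon^2r_+-\epsilon r_-$. Its projection is $\epsilon^2r_+$, and the Jacobian of $P_{\mathcal Q_3}$ there is $r_+r_+^T+\frac\epsilon{1+\epsilon}e_1e_1^T$. As $\epsilon\downarrow0$, the velocity at $t_0$ and the gradient at $z(t_0)$ tend, respectively, to

$$\big(1,\ -\tfrac\sigma2r_+\big)\qquad\text{and}\qquad\big(-\beta,\ -\rho t_0u-\sigma(Lt_0-1)a\big).$$

Therefore

$$\lim_{\epsilon\downarrow0}\phi_\epsilon'(t_0)=-\beta+\frac\sigma4\big(\rho t_0+\sigma(Lt_0-1)\big)>\rho\Big(\frac{0.98}{40}-\frac1{50}\Big)>0.$$

For small $\epsilon>0$, the Cauchy step is thus at most $t_0$. Its objective value is at least $\min_{[0,t_0]}\phi_\epsilon$, which tends to $\phi_0(t_0)$. Since also $q_\epsilon^*\to q_0^*$, inequality (14) shows that the ratio of gaps exceeds $\rho^2$. This completes the proof of Theorem 2. $\square$

## 5 Conclusions

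For smooth convex objectives on symmetric cones, the Cauchy point keeps the full model decrease of the step $1/L$. Under strong convexity it also keeps that step's contraction factor. The second-order cone is a borderline case: in dimension at least three, it is the widest circular cone, and the only $p$-order cone, with a uniform one-step contraction.

Goldberg and Leyffer suggest incorporating structured linear constraints into the projection. Theorem 2 shows that an exact search would then need a safeguard. For example, the section $x_1+x_2+x_3=3/2$ of the unit cube is a regular hexagon, and its factor is one.

We have not determined the exact factor for products of second-order cones. Already for $\mathcal Q_1\times\mathcal Q_3$, it is known here only to lie in the interval given by Theorem 2(iii).

## A Deceleration on Symmetric Cones

Here we prove Lemma 3, using standard facts about Euclidean Jordan algebras [6, Chapters II–IV]. The division into singular and nonsingular steps follows the matrix argument in [8, Theorem 2.3.1].

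It suffices to treat an irreducible cone $K$. After scaling the inner product, $K$ is the cone of squares of a simple Euclidean Jordan algebra $V$ with $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. For a spectral decomposition $w=\sum\lambda_ic_i$,

$$P_K(w)=\sum\max\{\lambda_i,0\}\,c_i,\qquad F(w)=\tfrac12\sum\max\{\lambda_i,0\}^2.$$

Both $P_K(w)$ and $P_K(w)-w$ lie in $K$. The sum of squares of a group of eigenvalues separated from the others is locally analytic, being a contour integral involving the characteristic polynomial. In particular, $F$ is analytic near every invertible $w$.

Concavity is preserved under limits. We may therefore assume that $z\in\operatorname{int}K$ and that $d'=U(z^{-1/2})d$ has distinct eigenvalues, where $U$ is the quadratic representation. Then

$$\det(z+td)=\det z\,\prod_i\big(1+t\lambda_i(d')\big)$$

has finitely many zeros, all simple. By (4), we must show that $\Psi''$ jumps downward at the positive zeros and that $\Psi'''\le0$ at all other $t>0$.

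**Singular Steps.** At a zero $t_0>0$, exactly one eigenvalue $\lambda(t)$ of $z+td$ vanishes, because the eigenvalues are Lipschitz and the zero is simple. This eigenvalue is analytic near $t_0$, with derivative $\langle c_0,d\rangle$ at $t_0$, where $c_0$ is its idempotent; see [14]. Since $\langle c_0,z+t_0d\rangle=0$,

$$\lambda'(t_0)=-\langle c_0,z\rangle/t_0<0.$$

Near $t_0$, the function $\Psi$ is the sum of an analytic function and $\frac12\max\{\lambda(t),0\}^2$. So $\Psi''$ jumps by $-\lambda'(t_0)^2$.

**Nonsingular Steps.** Let $w=z+td$ be invertible, and let $T=\nabla^3F(w)$. The Hessian of $F$ is positively homogeneous of degree zero, so $T[w,\cdot,\cdot]=0$. Since $d=(w-z)/t$,

$$\Psi'''(t)=-t^{-3}\,T[z,z,z].$$

Let $c$ be the sum of the idempotents of the positive eigenvalues of $w$, and let $V=V_1\oplus V_{1/2}\oplus V_0$ be its orthogonal Peirce decomposition. Write $w=w_1+w_0$ and $z=z_1+\xi+z_0$ accordingly, and put $a=z_1+z_0$. The projections onto $V_1$ and $V_0$ preserve $K$, so $z_1,z_0\in K$.

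The map that fixes $V_1\oplus V_0$ and negates $V_{1/2}$ is an algebra automorphism fixing $w$. It therefore preserves $T$, and the terms of odd degree in $\xi$ vanish:

$$T[z,z,z]=T[a,a,a]+3T[a,\xi,\xi].$$

For small $|\epsilon|$ we have $P_K(w+\epsilon a)=w_1+\epsilon z_1$. So $F$ is quadratic along $a$, and $T[a,a,a]=0$. Finally, consider

$$\chi(\epsilon)=\langle z_0,\,P_K(w+\epsilon\xi)\rangle+\langle z_1,\,P_K(w+\epsilon\xi)-w-\epsilon\xi\rangle.$$

This function is nonnegative by self-duality, and $\chi(0)=\langle z_0,w_1\rangle-\langle z_1,w_0\rangle=0$. Hence $T[a,\xi,\xi]=\chi''(0)\ge0$, and $\Psi'''(t)\le0$. $\square$
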